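# The Price of Ignoring Order in a Model of Fake Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the game of Li and Whinston (2020), a sender inserts fake pieces into a stream of ordinary data, and a receiver decides how far to depend on the stream. Those authors compare the beliefs of a strategic receiver with those of a naïve one, who treats the sender's intensity as constant. We ask what each receiver earns in the long run when the sender adapts to her. We assume finitely many features, all possible for ordinary data, and a sender who can make the source harmful.

A strategic receiver who maximizes her current payoff loses the whole value of the source in every equilibrium. A naïve receiver's belief depends on the counts of the features and ignores their order. We prove that the least long-run loss under commitment to a rule based on counts is of order $r^{1/3}$ as the sender's discount rate $r$ tends to zero. A naïve Bayesian who presumes a small share of fakes attains this order. If the rule may use the order of the features, the least loss is asymptotic to $L\sqrt{r\log(1/r)/(2\chi^2)}$, where $L$ is the harm of a fake and $\chi^2>0$ is the divergence of fake from ordinary features. For every $r$, we also determine exactly when a rule based on the features can earn a positive long-run payoff.

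**Keywords:** fake data, game theory, point process, naïve learning, reputation

## 1. Introduction

Data sources are often judged by a tally, such as the number of their pieces that a detector has flagged and the number it has passed. If a source behaves the same way at all times, the tally is a sufficient statistic. A source that contains a strategic sender need not behave this way, and the sender will adapt to the tally.

Li and Whinston (2020) model such a source by point processes. Their strategic receiver understands that the sender slows down as suspicion grows, and she eventually exposes him. Their naïve receiver presumes a constant intensity, and in simulations her belief keeps fluctuating. This comparison holds the sender's strategy fixed and concerns only beliefs. Yet a compromised source still carries ordinary data, which the receiver would like to use. We therefore ask how much of its value a naïve receiver can keep, and how much she loses by ignoring the order of the pieces.

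Normalize the value of the ordinary stream to one per unit of time. Under the assumptions of Section 2, the long-run losses from a compromised source are as follows.

| Receiver | Long-run loss |
|---|---|
| Correct beliefs, maximizing her current payoff | $1$, for every $r$ |
| Best committed rule based on feature counts | $\Theta(r^{1/3})$ as $r\to0$ |
| Best committed rule based on the feature sequence | $(1+o(1))L\sqrt{r\log(1/r)/(2\chi^2)}$ as $r\to0$ |

The first gap reflects the familiar value of commitment. The second is our main finding. If order is ignored, the sender can send a fake early and omit a later one. The two histories then have the same counts from that time on, so he has borrowed without paying interest. To deter him, the receiver must either withhold dependence in many ordinary circumstances or tolerate many fakes. This argument covers every function of the counts, with no monotonicity or continuity assumption.

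Related models of deception include Anderson and Smith (2013) and Ekström et al. (2022), who study equilibria with Brownian noise, and Kolb and Madsen (2023), who study commitment against a possibly disloyal agent. The first row of the table adapts the impermanent reputation argument of Cripps et al. (2004). Ekmekci (2011) shows that rating systems can avoid such a collapse.

The closest work on ignoring order is that of Jehiel and Samuelson (2012), whose short-run players presume stationary behavior, and Pei (2024), whose consumers see counts of recent actions. They study reputation payoffs and equilibrium behavior, whereas we optimize over all rules based on noisy counts. Holmström and Milgrom (1987) give an agency model without discounting in which aggregate counts lose nothing. For unrestricted histories in repeated games, Hörner and Takahashi (2016) and Sugaya and Wolitzky (2025) obtain square-root orders of convergence. To our knowledge, the change of exponent from $1/2$ to $1/3$ caused by discarding order is new, as are our sharp constant and threshold for the fake data game.

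## 2. Model Development

### 2.1. Data Traffic

Choose the unit of time so that ordinary pieces arrive as a Poisson process of rate one. The sender inserts fakes with a predictable intensity $\lambda_t\in[0,c]$. Concretely, opportunities arrive at rate $c$, and he uses each with probability $\lambda_t/c$.

Each piece has a feature in a finite set $\Omega$, drawn independently on arrival from $P_0$ if the piece is ordinary and from $P_a$ if it is fake. Throughout, $P_0(x)>0$ for all $x$, and $P_a\ne P_0$. Write $E_0,E_a$ for expectations over one feature, and put
$$\ell=P_a/P_0,\qquad \chi^2=E_0(\ell-1)^2=E_a(\ell-1)>0,\qquad m=\min_x\ell(x).$$

### 2.2. Players' Information Structure

Let $h_t$ be the sequence of features received by time $t$. A *rule* assigns a dependence $p(h)\in[0,1]$ to every finite sequence $h$. As in Li and Whinston (2020), the receiver uses content and disregards arrival times. The sender knows the rule, observes the whole past, and may randomize privately.

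A *count rule* is a rule that is unchanged when $h$ is permuted. Suppose a Bayesian receiver believes that the share and the distribution of fakes are constant, with any prior over them. Her posterior depends only on counts, so any function of it is a count rule.

### 2.3. Players' Payoff Structure

A *best response* of the sender maximizes $E\int_0^\infty e^{-rt}p\lambda\,dt$, where $r>0$. The receiver's flow payoff is $p(1-L\lambda)$. We assume $Lc>1$, since otherwise the source is never harmful.

The receiver does not discount, so we evaluate her by time averages. Write $\langle f\rangle_T=T^{-1}E\int_0^T f_t\,dt$. Her average payoff is $1-\mathcal L_T$, where her *loss* is
$$\mathcal L_T=\langle 1-p\rangle_T+L\langle p\lambda\rangle_T .$$
Unless stated otherwise, the sender is present. Limits as $r\to0$ keep $P_0,P_a,c,L$ fixed.

## 3. Equilibrium Analysis

For a function $f$ of histories, let
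$$A_0f(h)=E_0f(hx)-f(h),\qquad A_af(h)=E_af(hx)-f(h),\qquad A=A_0+\lambda_tA_a .$$
Dynkin's formula gives $T\langle Af\rangle_T=Ef(h_T)-f(\emptyset)$ whenever $f$ grows at most exponentially in the length of $h$. Thus $\langle Af\rangle_T\to0$ for bounded $f$, and $\liminf_T\langle Af\rangle_T\ge0$ for such $f\ge0$.

**Definition 1** Given a rule $p$, the value $V(h)$ is the sender's greatest expected discounted payoff starting from $h$. His marginal gain from a fake is $g=p+A_aV$.

The value is the unique bounded solution of
$$rV=A_0V+cg^+. \tag{1}$$
Indeed, (1) is equivalent to
$$V(h)=\max_{\lambda\in\{0,c\}}\frac{\lambda p(h)+E_0V(hx)+\lambda E_aV(hx)}{1+r+\lambda}, \tag{2}$$
whose right side is a contraction. By Dynkin's formula, its fixed point exceeds the payoff of any strategy by $E\int_0^\infty e^{-rt}(cg^+-\lambda g)\,dt$.

Hence a strategy is a best response exactly when, almost everywhere, $\lambda=c$ on $\{g>0\}$ and $\lambda=0$ on $\{g<0\}$. Along a best response,
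$$AV=rV-p\lambda,\qquad\text{so}\qquad \langle p\lambda\rangle_T-r\langle V\rangle_T\to0. \tag{3}$$

Now consider the strategic receiver. She correctly anticipates an intensity $\lambda(h)$, and hence a share $\theta=\lambda/(1+\lambda)$ of fakes. Her belief $q$ that a sender exists starts in $(0,1)$, and feature $x$ multiplies $q/(1-q)$ by $1+\theta(\ell(x)-1)$. She maximizes the current payoff specified by Li and Whinston,
$$p\,[(1-q)(1+\lambda)+q(1-L\lambda)].$$
Call the pair $(p,\lambda)$ a *myopic equilibrium* if, in addition, $\lambda$ is a best response to $p$. This includes equilibria that are Markov in $q$.

**Theorem 2** In every myopic equilibrium, $p(h_t)\to0$ almost surely. Consequently, $\mathcal L_T\to1$.

**Proof** See the Appendix.

## 4. Off-equilibrium Analysis: The Naïve Receiver

From now on, the receiver commits to a rule and the sender best responds. We first show that every count rule incurs a loss in every sufficiently long interval.

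**Theorem 3** Let $r\le\min\{1/4,c^3\}$ and $K=\sqrt{1+\chi^2}$. For every count rule, every best response, and every time interval $I$ of length $S=r^{-2/3}$,
$$\frac1S\,E\int_I(1-p+Lp\lambda)\,dt\ \ge\ \frac{r^{1/3}}{64+72cK}.$$
The same lower bound therefore holds for $\liminf_T\mathcal L_T$. It remains valid if the rule also depends measurably on calendar time.

**Proof** Let $I=[t_0,t_0+S]$. For the given best response, put
$$D=E\int_I(1-p)\,dt,\qquad J=E\int_I\lambda\,dt.$$
We construct a deviation that is profitable unless $D$ or $J$ is large.

*Step 1: a few fakes have little effect on the law of the counts.* Let $f$ be a function of counts with values in $[0,1]$. Define $\Pi_uf(n)=Ef(n+\nu)$, where the coordinates $\nu_x$ are independent Poisson variables with means $uP_0(x)$. The Poisson identity $E[\nu_xF(\nu)]=uP_0(x)EF(\nu+e_x)$, used by Chen (1975), gives
$$A_a\Pi_uf(n)=E\Big[f(n+\nu)\Big(\frac1u\sum_x\ell(x)\nu_x-1\Big)\Big].$$
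The second factor has mean zero and variance $K^2/u$. Replacing $f$ by $f-\frac12$, we get $|A_a\Pi_uf|\le K/(2\sqrt u)$.

For any strategy and any $t\in I$, Dynkin's formula applied to $s\mapsto\Pi_{t-s}f(h_s)$ now yields
$$\big|Ef(h_t)-E\,\Pi_{t-t_0}f(h_{t_0})\big|\le\int_{t_0}^t\frac{K\,E\lambda_s}{2\sqrt{t-s}}\,ds.$$
Thus two strategies $\lambda,\lambda'$ that agree before $t_0$ satisfy
$$\int_I\big|Ef(h_t)-Ef(h'_t)\big|\,dt\le K\sqrt S\;E\int_I(\lambda_s+\lambda'_s)\,ds. \tag{4}$$
Here $f$ may be different for each $t$.

*Step 2: the deviation.* Set
$$\alpha=\frac1{8K\sqrt S}\le\frac c2,\qquad \delta=\frac{rS}{16}=\frac1{16\sqrt S}.$$
The sender simulates his best response, with history $h_t$ and intensity $\lambda_t$. Call its fakes *scheduled*. He produces a real history $h'_t$ and maintains a stock $Q_t$, initially zero, as follows.

- During $I$, an independent clock rings at rate $\alpha$. At a ring, if $p(h'_{t-})\ge1-\delta$ and $\lambda_t\le c/2$, he sends an *early* fake and increases $Q$ by one.
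- When a fake is scheduled and $Q_{t-}>0$, he sends nothing and decreases $Q$ by one.
- When a fake is scheduled and $Q_{t-}=0$, he sends it.

Both histories receive the same ordinary pieces. They also share one independent sequence $Z_1,Z_2,\dots$ of draws from $P_a$: in each history, the $j$th fake has feature $Z_j$. The simulation therefore has exactly the law of the best response.

The number of real fakes exceeds the number scheduled by $Q_t\ge0$, so the simulation never needs a feature that has not been drawn. The real intensity satisfies $\lambda'\le\min\{c,\lambda+\alpha\}$. Hence the deviation is admissible. Whenever $Q_t=0$, the two histories have the same counts.

*Step 3: the stock is large unless $D$ or $J$ is.* Let $B$ be the expected time in $I$ during which one of the two conditions for an early fake fails. Apply (4) to $f=\mathbf 1\{p<1-\delta\}$ and use Markov's inequality. Since $2/c\le1/\alpha=8K\sqrt S$,
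$$B\le\frac D\delta+K\sqrt S\,(2J+\alpha S)+\frac{2J}c\le\frac S8+\sqrt S\,(16D+10KJ). \tag{5}$$
The stock is at least the number of early fakes minus the number scheduled since $t_0$. Thus $EQ_{t_0+u}\ge\alpha(u-B)-J$ for $0\le u\le S$, and
$$\int_IEQ_t\,dt\ge\alpha S\Big(\frac S2-B-\frac J\alpha\Big). \tag{6}$$

*Step 4: optimality bounds the stock.* The sender's payoff is the expected sum of $e^{-rt}p$ over his fakes, with $p$ evaluated just before each arrival. A scheduled fake that is really sent earns the same in both histories, because the counts agree.

Match the early fakes, in order, with the omitted ones. An early fake at time $t$ earns at least $(1-\delta)e^{-rt}$. Its match, at a time $\tau\in(t,\infty]$, would have earned at most $e^{-r\tau}$. The terms $e^{-rt}-e^{-r\tau}$ sum to $r\int_0^\infty e^{-rs}Q_s\,ds$. The deviation therefore gains at least
$$e^{-rt_0}\Big(re^{-rS}\int_IEQ_t\,dt-\delta\alpha S\Big).$$
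This cannot be positive. Since $e^{-rS}\ge1/2$, it follows that $\int_IEQ_t\,dt\le\alpha S^2/8$. Combining this with (5) and (6) gives
$$16D+18KJ\ge\sqrt S/4.$$
Finally, the flow loss $1-p+Lp\lambda$ is at least $1-p$. It is also at least $\lambda/c$, because $Lc>1$. The expected loss in $I$ is thus at least $\sqrt S/(64+72cK)$. Dividing by $S$ completes the proof. ∎

A naïve Bayesian attains this order. Let her presume that a sender, if one exists, always supplies the share $\vartheta=r^{1/3}$ of the pieces. Feature $x$ then changes her log odds $z=\log((1-q)/q)$ by
$$s(x)=-\log\big(1+\vartheta(\ell(x)-1)\big).$$
Let $\gamma>0$ solve $E_0e^{\gamma s}=1+r$, and let her use the count rule
$$p=\min\Big\{1,\Big(\frac{1-q}q\Big)^{2\gamma}\Big\}. \tag{7}$$

**Theorem 4** There is a constant $C=C(P_0,P_a,c,L)$ with the following property. For all sufficiently small $r$, every initial belief in $(0,1)$, and every best response to (7),
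$$\limsup_T\mathcal L_T\le Cr^{1/3}.$$
If there is no sender, then almost surely $p=1$ after finitely many pieces.

**Proof** See the Appendix.

This receiver differs from the naïve receiver of Li and Whinston in two ways. She presumes a small intensity, whereas theirs presumes full capacity. She also commits to (7), which need not maximize her current payoff. Against a patient sender she keeps almost all the value that the receiver of Theorem 2 loses.

## 5. Off-equilibrium Analysis: Receivers Who Use Order

To measure the price of ignoring order, we need the least loss over all rules.

**Theorem 5** Let $\rho(r)=L\sqrt{r\log(1/r)/(2\chi^2)}$. For every $\varepsilon>0$ and all sufficiently small $r$:

i) every rule and every best response satisfy $\liminf_T\mathcal L_T\ge(1-\varepsilon)\rho(r)$;

ii) some rule satisfies $\limsup_T\mathcal L_T\le(1+\varepsilon)\rho(r)$ for every best response.

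**Proof** See the Appendix.

The rule in ii) keeps a promised-utility account, in the tradition of Spear and Srivastava (1987) and DeMarzo and Sannikov (2006). Suspicious features are debited, and the balance earns interest. Earlier fakes therefore cost more than later ones, which defeats the deviation in Theorem 3. By Theorems 3–5, ignoring order multiplies the least loss by a factor of order $r^{-1/6}/\sqrt{\log(1/r)}$.

For an arbitrary discount rate, we can decide exactly whether any value can be kept.

**Theorem 6** Let $r>0$, and put
$$a=\big(1-(1+r)m\big)^+,\qquad L^*=\frac1c+\frac{a(1+c)}{r(1+r+c)}.$$
If $L\ge L^*$, every rule and every best response satisfy $\liminf_T\mathcal L_T\ge1$. If $L<L^*$, some rule satisfies $\limsup_T\mathcal L_T<1$ for every best response.

**Proof** See the Appendix.

The detector enters $L^*$ only through its most reassuring feature. Extreme likelihood ratios play a similar role in Abreu et al. (1991). Our rule builds trust along streaks of that feature and then resets, resembling the cycles of Liu and Skrzypacz (2014).

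## 6. An Illustrative Example

Suppose the detector flags ordinary pieces with probability $p_0$ and fakes with probability $p_a>p_0$. Then
$$m=\frac{1-p_a}{1-p_0},\qquad \chi^2=\frac{(p_a-p_0)^2}{p_0(1-p_0)}.$$
Li and Whinston use $L=c=3$, $r=0.1$ and $p_0=0.1$. Their two technologies, $p_a=0.3$ and $p_a=0.4$, give $L^*\approx1.74$ and $L^*\approx2.93$. In both examples, no rule earns a positive long-run payoff from the compromised source.

The second example is close to the threshold. Lowering $r$ to $0.09$ gives $L^*\approx3.30$, and the source can be used profitably forever. As $r\to0$ with this detector, the least loss is asymptotic to $3\sqrt{r\log(1/r)/2}$, while count rules lose at least a constant times $r^{1/3}$.

## 7. Conclusions and Future Directions

A committed naïve receiver can keep almost the whole value of a source compromised by a patient sender. Her reliance on counts nevertheless raises her least loss from order $\sqrt{r\log(1/r)}$ to order $r^{1/3}$. No prior over constant intensities and technologies can repair this.

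Three questions remain. First, the constants in Theorems 3 and 4 do not match, and we do not know the sharp constant for count rules. Second, our rules use $r$ and $P_a$, which a receiver may have to learn. Third, we excluded features that only fakes can produce, and such features may change both rates.

## Appendix

### Proof of Theorem 2

Index histories by their length $n$. The odds $(1-q_n)/q_n$ form a nonnegative martingale under the sender's law, so they converge almost surely to a finite limit. We show that $V(h_n)\to0$ whether or not this limit is zero.

Suppose the limit is zero. Every history has positive probability, so the best response conditions hold at every history. Sending at rate $c$ where $\lambda(h)=c$, and sending nothing elsewhere, is therefore also optimal. This strategy earns only where $\lambda(h)=c$ and $p(h)>0$. By the receiver's optimality, these histories have
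$$q\le q^*=\frac{1+c}{c(1+L)}<1.$$
Log odds have bounded increments, so the number $d_n$ of pieces needed to return from $q_n$ to $[0,q^*]$ tends to infinity. Hence
$$V(h_n)\le\frac cr\Big(\frac{1+c}{1+r+c}\Big)^{d_n}\to0.$$

Suppose the limit is positive. Then the increments of the log odds tend to zero. A fixed feature $x$ with $\ell(x)\ne1$ always has conditional probability at least $P_0(x)/(1+c)$. The conditional Borel–Cantelli lemma thus forces $\lambda(h_n)\to0$. For $n\ge N$,
$$rV(h_n)\le E\Big[\sup_{k\ge N}\lambda(h_k)\,\Big|\,h_n\Big].$$
Let $n\to\infty$ by martingale convergence, and then let $N\to\infty$. Again $V(h_n)\to0$.

Equation (2) gives $p\le(1+r+c)V/c$, so $p\to0$. Bounded convergence gives $\mathcal L_T\to1$. ∎

### Proof of Theorem 4

Constants in $O(\cdot)$ depend only on $P_0,P_a,c$. Taylor expansion gives
$$\max|s|=O(\vartheta),\qquad \mu:=E_0s=\tfrac12\chi^2\vartheta^2+O(\vartheta^3),\qquad E_as=-\chi^2\vartheta+O(\vartheta^2).$$
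The function $\gamma\mapsto E_0e^{\gamma s}$ is convex with slope $\mu>0$ at zero, so $\gamma$ is well defined. Jensen's inequality gives $\gamma\le r/\mu=O(\vartheta)$. Expanding the defining equation then gives $\gamma\sim2\vartheta/\chi^2$, and so $b:=1-E_ae^{\gamma s}\sim2\vartheta^2$.

Put $\phi=e^{\gamma z}$, $U=\phi/b$ and $v=(1-\phi)^+$. Then
$$A_0U=rU,\qquad A_aU=-\phi,\qquad p=\min\{1,\phi^2\}\le\phi.$$
For any strategy started at $z$,
$$U(z)=e^{-rT}EU(z_T)+E\int_0^Te^{-rt}\lambda\phi\,dt. \tag{8}$$
In particular, $V\le U$.

*Step 1: $U-V\le C_0\phi$ on $\{z\le0\}$ for a constant $C_0$.* Start at $z\le0$ and use the strategy $\lambda=c\mathbf 1\{z\ge0\}$. Let $H=e^{kz/\vartheta}$. For a sufficiently small fixed $k>0$ and all small $r$,
$$(A_0+cA_a)H=\big(-kc\chi^2+O(k\vartheta)+O(k^2)\big)H\le-k'H$$
with a fixed $k'>0$.

Each sojourn in $\{z\ge0\}$ starts at a height $O(\vartheta)$. By Dynkin's formula, the conditional expectation of $\int H\,dt$ over the sojourn is $O(1)$. On $\{z\ge0\}$, concavity gives
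$$\phi-1=H^{\gamma\vartheta/k}-1\le(\gamma\vartheta/k)H=O(\vartheta^2)H.$$
A sojourn starting at time $\tau$ thus contributes $O(\vartheta^2)e^{-r\tau}$ to $\int e^{-rt}\lambda(\phi-p)\,dt$ in conditional expectation. It contributes at least $ce^{-r\tau}/(1+r+c)$ to the expected payoff. Summing over sojourns,
$$E\int_0^\infty e^{-rt}\lambda\phi\,dt\le(1+O(\vartheta^2))V(z).$$
This also shows that $E\int_0^\infty e^{-rt}\phi\,dt<\infty$. The first term on the right of (8) therefore tends to zero along a sequence of horizons. Hence $U-V=O(\vartheta^2)U=O(\phi)$.

*Step 2: the sender rarely sends when distrusted.* Fix any best response. Put $R=U-V\ge0$ and $G=R/\phi$. By (3), $AR=rR-\lambda(\phi-p)$. One piece multiplies $\phi$ by $1+O(\vartheta^2)$, so
$$E_0G(hx)+\lambda E_aG(hx)\le(1+O(\vartheta^2))\big[(1+\lambda+r)G-\lambda(1-p/\phi)\big].$$
Since $r=\vartheta^3$ and $1-p/\phi\ge v$, we obtain $AG\le O(\vartheta^2)G-\lambda v$.

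Let $\widehat G=\min\{G,C_0\}$. Where $G\le C_0$, we have $A\widehat G\le AG$. Elsewhere $A\widehat G\le0$, and $v=0$ by Step 1. Thus $A\widehat G\le O(\vartheta^2)-\lambda v$ in both cases, and
$$\limsup_T\langle\lambda v\rangle_T=O(\vartheta^2). \tag{9}$$

*Step 3: the two parts of the loss.* The function $v$ is $\gamma$-Lipschitz in $z$. The nonnegative functions $\Psi_1(z)=\int_z^\infty v$ and $\Psi_2(z)=\int_{-\infty}^z(1-v)$ therefore satisfy
$$A\Psi_1\le-\mu v+|E_as|\,\lambda v+O(\vartheta^3),\qquad A\Psi_2\le\mu-|E_as|\,\lambda(1-v)+O(\vartheta^3).$$
Averaging the first inequality and using (9) gives $\limsup_T\langle v\rangle_T=O(\vartheta)$. Averaging the second gives $\limsup_T\langle\lambda(1-v)\rangle_T=O(\vartheta)$. Since $1-p\le2v$ and $p\le1-v$, the bound on the loss follows.

Without a sender, $z$ is a random walk with drift $\mu>0$, so it is eventually positive. ∎

### Proof of Theorem 5

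Fix $\eta\in(0,1/2)$. Constants may depend on $\eta$, and $o(1)$ refers to $r\to0$, uniformly over rules. In both parts, the result follows by taking $\eta$ small.

**i)** Put
$$k=\frac{\chi^2}{(1-\eta)^3},\qquad Y=1+\sqrt r\,V,\qquad \Psi(y)=\int_y^\infty e^{-ku^2}du.$$
The function $\Psi$ is bounded and convex on $[1,\infty)$. Write $\Delta(x)=V(hx)-V(h)$ and
$$\mathcal R(x)=\Psi(Y+\sqrt r\Delta)-\Psi(Y)-\Psi'(Y)\sqrt r\Delta\ge0.$$
By (3),
$$A\Psi(Y)\ge e^{-kY^2}(\sqrt r\,p\lambda-rY)+E_0\mathcal R. \tag{10}$$

We claim that, for small $r$, the right side is at least $\eta re^{-kY^2}$ whenever $p\ge1-\eta$ and $Y\le\log(1/r)$. If $\lambda=c$, the term $\sqrt r\,p\lambda$ proves the claim.

If $\lambda<c$, then $g\le0$ and $A_0V=rV\ge0$. Therefore
$$p\le A_0V-A_aV=E_0[(1-\ell)\Delta]\le\chi\sqrt{E_0\Delta^2}.$$
With $M^2=1/(\chi^2\min_xP_0(x))$, it follows that $E_0\min\{\Delta^2,M^2\}\ge p^2/\chi^2$.

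The remainder $\mathcal R$ increases with $|\Delta|$ on each side of zero. Also, $\Psi''(y)=2kye^{-ky^2}$ changes by a factor $1+o(1)$ within distance $M\sqrt r$ of $Y$. Hence
$$E_0\mathcal R\ge(1-o(1))\,\frac{kp^2}{\chi^2}\,rYe^{-kY^2}\ge(1+\eta)\,rYe^{-kY^2},$$
which proves the claim.

In all other cases, (10) is at least $-rYe^{-kY^2}$. The function $(Y+1)e^{-kY^2}$ is bounded, and for small $r$ it is below $r$ when $Y>\log(1/r)$. Thus, in every case,
$$r^{-1}A\Psi(Y)\ge\eta e^{-kY^2}-C(1-p)-r.$$

Take horizons along which $\mathcal L_T$ tends to its lower limit. We may suppose that this limit is below $\sqrt r\log(1/r)$, since otherwise i) holds. Averaging the last inequality gives $\langle e^{-kY^2}\rangle_T=O(\sqrt r\log(1/r))$ for large such $T$.

By Markov's inequality, the expected fraction of time with $kY^2\le(\frac12-\eta)\log(1/r)$ is $o(1)$. Since $rV=\sqrt r\,(Y-1)$, equation (3) yields
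$$\liminf_T\mathcal L_T\ge(1-o(1))\,L\sqrt{(\tfrac12-\eta)\,r\log(1/r)/k}.$$

**ii)** Now put $k=\chi^2/(1+2\eta)^2$, and define $\bar w>0$ by $kr\bar w^2=(\frac12+\eta)\log(1/r)$. Let $\xi=(\ell-1)/\chi^2$, so that $E_0\xi=0$, $E_a\xi=1$ and $E_0\xi^2=\chi^{-2}$. The receiver keeps a balance $w$, initially $\bar w$, according to this table.

| Region | $p$ | Balance after feature $x$ | $p+A_aw$ |
|---|---|---|---|
| Low: $w<r^{-1/2}$ | $0$ | $w+rw/(1+c)$ | $rw/(1+c)$ |
| Middle: $r^{-1/2}\le w<\bar w$ | $1$ | $(1+r)w-(1+\eta)\xi(x)$ | $rw-\eta$ |
| High: $w\ge\bar w$ | $1$ | $w+(rw-c)/(1+c)$ | $(1+rw)/(1+c)$ |

For small $r$, the balance stays in $[r^{-1/2}-C,\bar w+C]$, where $rw=o(1)$. The last column is negative in the middle region and positive in the others. Substitution shows that $w$ solves (1), so $V=w$. Every best response sends nothing in the middle region and sends at capacity elsewhere.

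By (3), $\limsup_T\langle p\lambda\rangle_T\le r(\bar w+C)$. In particular, the fraction of time in the high region is $O(r\bar w)$.

It remains to bound the time in the low region. Let $f=e^{-krw^2}$. In the middle region, discarding the squared increment in the exponent gives
$$\frac{E_0f(hx)}{f(h)}\le e^{-2kr^2w^2}E_0e^{2krw(1+\eta)\xi}\le\exp\Big\{2kr^2w^2\Big[(1+o(1))\frac{k(1+\eta)^2}{\chi^2}-1\Big]\Big\}\le1.$$
So $Af\le0$ there. In the low region, $rw^2=1+o(1)$, which gives $Af\le-c_1r$ for a constant $c_1>0$. In the high region, $Af=O(r\bar w\,e^{-kr\bar w^2})$. Since $\langle Af\rangle_T\to0$,
$$\limsup_T\langle1-p\rangle_T=O\big(r\bar w^2e^{-kr\bar w^2}\big)=o(\sqrt r).$$
The long-run loss is thus at most $Lr\bar w+o(\sqrt r)=\big((1+2\eta)^{3/2}+o(1)\big)\rho(r)$. ∎

### Proof of Theorem 6

Fix a rule and a best response. If $\lambda<c$, then $g\le0$, and (1) gives $E_0V(hx)=(1+r)V$. Since $P_a\ge mP_0$ and $V\ge0$,
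$$p\le V-E_aV(hx)\le aV.$$
Also, (2) always gives $V\ge cp/(1+r+c)$. Together these imply
$$p-\frac{p\lambda}c\le a\Big(1-\frac\lambda c\Big)V\le a\Big(V-\frac{p\lambda}{1+r+c}\Big).$$
Averaging and using (3), we get $\limsup_T\big(\langle p\rangle_T-L^*\langle p\lambda\rangle_T\big)\le0$. This proves the first assertion.

Now let $L<L^*$. Then $a>0$, because $Lc>1$. Choose $x^*$ with $\ell(x^*)=m$, and put $\pi=P_0(x^*)$.

Consider states $0,\dots,N$, starting at $N$. From $j\ge1$, feature $x^*$ leads to $j-1$ and any other feature leads to $N$. From state $0$, every feature leads to $N$. To begin with, set $p_0=1$ and $p_j=0$ for $j\ge1$, where subscripts now denote states.

As $N\to\infty$, discounting gives $V_N\to0$. Since $a>0$, we have $(1+cm)/(1+r+c)<1/(1+r)$. Induction in (2) then shows that, for each fixed $j$,
$$V_j\to w_j:=\frac c{1+r+c}\Big(\frac\pi{1+r}\Big)^j.$$
Thus $g_0\to1-w_0>0$. For $j\ge1$, we have $A_aV_j\to m\pi w_{j-1}-w_j=-aw_j$.

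Fix $n$ and $\eta\in(0,1)$, and raise $p_j$ to $(1-\eta)aw_j$ for $1\le j\le n$. For large $N$, the gain $g_j$ remains negative in these states, so $V$ still solves (1). Every best response has $\lambda=c$ in state $0$ and $\lambda=0$ in states $1,\dots,n$.

Let $t_j$ be the expected fraction of $[0,T]$ spent in state $j$. Balancing entries and exits gives $t_j=(1+c)\pi^{-j}t_0+O(1/T)$ for $1\le j\le n$. Hence
$$1-\mathcal L_T=c\,t_0\Big[\frac1c-L+\frac{(1-\eta)a(1+c)}{1+r+c}\sum_{j=1}^n(1+r)^{-j}\Big]+O(1/T).$$
The bracket tends to $L^*-L>0$ as $n\to\infty$ and $\eta\to0$. Fix $n$ and $\eta$ that make it positive, and then fix a large $N$.

From any state and under any strategy, there is a probability bounded away from zero that ordinary pieces lead to state $0$ within one unit of time and that the state is held for another unit. Therefore $\liminf_Tt_0>0$, which completes the proof. ∎
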